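# TrimApSnap: Solving parameter-dependent linear systems with rows sampled at the wrong parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SubApSnap algorithm of Jones and Nakatsukasa solves $A(p)x(p)=b(p)$ in the span of a snapshot matrix $X$ with $r$ columns, using rows selected at another parameter value $p_0$. We ask how far the range of $A(p)X$ can turn away from that of $A(p_0)X$ before those rows stop being enough. We show that any largest principal angle $\theta<\pi/2$ is admissible, provided that the least-squares solve is replaced. From $O(\epsilon^{-2}r\log^3r)$ rows drawn by leverage scores at $p_0$, a new algorithm, TrimApSnap, finds a residual within a factor $\sec(\theta+\epsilon)$ of the best in the snapshot space. Nothing is assumed about the smoothness, conditioning or leverage scores of $A(p)X$. The factor $\sec\theta$ is optimal, and the number of rows needed for a factor $2\sec\theta$ is determined up to logarithms. By contrast, least squares on such a sample needs order $r^2$ rows, even when $A(p)$ is an arbitrarily small fixed perturbation of $A(p_0)=I$. As an application, $O(\kappa r\log^3r)$ rows chosen in advance suffice for any positive definite family with condition numbers at most $\kappa$, continuous in $p$ or not.

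## 1 Introduction

When an $n\times n$ system $A(p)x(p)=b(p)$ has to be solved for many values of $p$, it is common to collect $r\ll n$ solutions in a snapshot matrix $X$ and to look for the others in its span. With $B=A(p)X$ and $b=b(p)$, the smallest residual available is

$$
\mathrm{opt}=\min_{c\in\mathbb R^r}\|Bc-b\|. \tag{1.1}
$$

SubApSnap [10] solves (1.1) on $s\ll n$ rows. The rows are chosen once, preferably by leverage score sampling of $A(p_0)X$, and are reused for other values of $p$. The reuse is what makes the method sublinear, since computing the leverage scores of $B$ would mean reading $A(p)$.

The existing justification is very local. Let $X$ be orthonormal, let $U$ be an orthonormal basis for the range of $A(p_0)X$, and let $S_0$ extract the chosen rows. Then [10, Thm. 5.2] requires

$$
\frac{\|A(p)-A(p_0)\|}{\sigma_{\min}(A(p_0)X)}<\frac{\sigma_{\min}(S_0U)}{3}.
$$

If the leverage scores are uniform, then $\sigma_{\min}(S_0U)\le\sqrt{s/n}$. The admissible perturbation thus vanishes as $n$ grows, and the residual bound is at least $\sqrt{n/s}\cdot\mathrm{opt}$.

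We ask the following question. *Suppose we know only that the range of $B$ is within an angle $\theta$ of the range of $U$. How many rows sampled for $U$ are needed to solve (1.1), and how accurately can it be solved?* The answer has three parts.

1. Nearly linearly many rows suffice for every $\theta<\pi/2$. TrimApSnap attains the residual $\sec(\theta+\epsilon)\cdot\mathrm{opt}$ from $O(\epsilon^{-2}r\log^3r)$ rows (Theorem 4.4).
2. The least-squares solve in SubApSnap cannot do this. At a small fixed angle it can lose a factor of order $r/\sqrt s$, and it needs $\Theta(r^2)$ rows for a bounded loss (Theorem 5.1).
3. No method that reads few rows improves on $\sec\theta$. For $\theta\ge\pi/3$, every method that fixes its rows in advance needs $\Omega(\sec^2\theta\cdot r\log r)$ of them (Theorem 5.2).

The first part follows from a statement that has no hypothesis on the unknown matrix. In *any* $(r+1)$-dimensional subspace, a vector almost orthogonal to $U$ can be found from nearly linearly many rows sampled for $U$ (Theorem 4.3).

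## 2 Existing results

The standard analysis of sampled least squares tolerates inexact leverage scores, as long as every row is sampled with at least a fixed fraction of its correct probability [6, 11]. An angle bound does not give this. It controls leverage scores in the absolute sense, and small scores can change by large factors [8].

Subspace injection [3, 14] weakens the usual embedding property to a lower bound on the smallest singular value. In our setting even that fails until $s$ is of order $r^2$; see Section 5.1. Oblivious sketches for parametric problems [1] avoid the difficulty, but they need all the rows of $A(p)X$ or a precomputed affine expansion.

Reusing rows is harmless in DEIM [4] and in the eigensolver of Hrobat and Nakatsukasa [9], because there the coefficient matrix of the least-squares problem does not depend on $p$. For linear systems, the recent survey [7] warns that reuse can fail for general families. We are not aware of an earlier bound with nearly linearly many rows that depends on the angle alone.

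*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. Throughout, $r\ge2$ and $U\in\mathbb R^{n\times r}$ has orthonormal columns. Its leverage score distribution is $\pi_i=\|U_{i,:}\|^2/r$. The matrix $B\in\mathbb R^{n\times r}$ has full column rank, and $\theta$ is the largest principal angle between the two ranges:

$$
\cos\theta=\min_{0\ne g\in\operatorname{range}(B)}\|U^Tg\|/\|g\|.
$$

## 3 TrimApSnap: Trimming and halving for $A(p)x(p)=b(p)$

We aim to make the residual nearly orthogonal to $U$. With $F=[B\ \ b]$, this means finding an approximate null vector of the $r\times(r+1)$ matrix $U^TF$. Sampling from $\pi$ estimates this matrix without bias. The estimate can still be poor in norm, because rows that are ordinary for $U$ may have very large leverage in $F$.

The algorithm has two ingredients. *Trimming* discards the rows that look large relative to a pilot sample. This introduces a bias, but we can identify half of the directions in the range of $U$ on which both the bias and the variance are small. *Halving* imposes the orthogonality conditions for those directions only and postpones the others. What remains is a problem of the same form with half as many conditions and about half as many unknowns. Leverage is then measured in the smaller space, so rows that were trimmed before can become usable.

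### 3.1 Implementation

For a group $\mathcal G=(v_1,\dots,v_k)$ of vectors, define the score

$$
\lambda_{\mathcal G}(v)=\min\Big\{\|a\|^2:\ \sum_{i=1}^k a_iv_i=v\Big\}.
$$

With $G=\sum_i v_iv_i^T$, this equals $v^TG^\dagger v$ if $v\in\operatorname{range}(G)$, and is $\infty$ otherwise.

**Algorithm 3.1** (TrimApSnap).

*Input:* $U$, access to the rows of $F=[B\ \ b]$, a group size $k$, and an odd integer $q$.

*Offline:* Let $L=\lfloor\log_2r\rfloor+1$. Draw $s=3kqL$ independent indices from $\pi$, and split them into $3L$ batches of size $kq$.

*Online:* Set $m=r$, $Z=I_r$ and $T=I_{r+1}$. While $m\ge1$, take three unused batches and map each index $i$ in them to the pair

$$
u=\pi_i^{-1/2}(U_{i,:}Z)^T\in\mathbb R^m,\qquad v=\pi_i^{-1/2}(F_{i,:}T)^T\in\mathbb R^{m+1}. \tag{3.1}
$$

Then carry out the following steps.

1. Split the vectors $v$ of the first batch into groups $\mathcal G_1,\dots,\mathcal G_q$ of size $k$. Define $\lambda(v)=\operatorname{median}_j\lambda_{\mathcal G_j}(v)$ and $\phi(v)=\min\{1,\lambda(v)\}$.
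2. Let $\hat\Lambda$ be the average of $\phi(v)uu^T$ over the second batch. Let $[Y\ \ Y_\perp]$ be an orthogonal matrix of its eigenvectors, where $Y$ belongs to the $\lceil m/2\rceil$ smallest eigenvalues.
3. Let $\hat M$ be the average of $\mathbf 1_{\{\lambda(v)\le1\}}Y^Tuv^T$ over the third batch.
4. Choose $T'$ with $\lfloor m/2\rfloor+1$ orthonormal columns such that $\hat MT'=0$. Set $T\leftarrow TT'$, $Z\leftarrow ZY_\perp$ and $m\leftarrow\lfloor m/2\rfloor$.

*Output:* After $L$ levels, $T$ is a unit vector $w$. Return $X\hat c$, where $\hat c=-w_{1:r}/w_{r+1}$, or report failure if $w_{r+1}=0$.

Step 4 is always possible, because $\hat M$ has $\lceil m/2\rceil$ rows and $m+1$ columns.

### 3.2 Computational complexity

Forming the sampled rows of $A(p)X$ costs $O(snr)$ operations for dense $A(p)$, and $O(sr)$ when each row has $O(1)$ nonzeros. For $k\ge r$, the remaining work is dominated by evaluating the scores, which costs $O(kq^2r^2)$ over all levels. When $q=O(\log r)$ this is $O(sr^2)$, the cost of one $s\times r$ least-squares solve. We assume exact arithmetic.

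*Table 1: Guarantees at angle $\theta$, with success probability $0.9$.*

| | Rows read | Residual / opt |
|---|---|---|
| SubApSnap (Theorem 5.1) | $O(r^2\sec^2\theta)$, sharp in $r$ | $14\sec\theta$ |
| TrimApSnap (Theorem 4.4) | $O(\epsilon^{-2}r\log^3r)$ | $\sec(\theta+\epsilon)$ |
| With rows chosen online (Corollary 4.6) | $O(\epsilon^{-2}r\log r)$ | $\sec(\theta+\epsilon)$ |

### 3.3 Related methods

The equation $U^T(Bc-b)=0$ is a Petrov–Galerkin condition, and $\sec\theta$ is its classical quasi-optimality constant [16]. Projected equations have been solved by sampling in the work of Bertsekas and Yu [2], and of Mou, Pananjady and Wainwright [13]. The stochastic approximation analysis in [13] assumes that the projected matrix has a positive definite symmetric part. We have no such information, since $\theta$ is unchanged when $B$ is multiplied on the right by any invertible matrix.

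The score $\lambda_{\mathcal G}$ is the generalised leverage score used by Cohen et al. [5], and the exchangeability argument in Lemma 4.1 is theirs. Their algorithms halve the number of rows and read the whole matrix. Medians over groups are a standard way to boost probabilities, and truncation for estimating heavy-tailed matrix means was developed by Minsker [12]. The new step here is to choose the test directions from the trimmed mass and to recurse on the remaining ones.

## 4 Trimming: near-optimality

We use the matrix Bernstein inequality in the form [15, Cor. 6.2.1]. Let $W$ be a random $d_1\times d_2$ matrix with $\|W\|\le K$ and $\|\mathbb EWW^T\|,\|\mathbb EW^TW\|\le\nu$. Then the average $\bar W$ of $t$ independent copies satisfies

$$
\mathbb P\big(\|\bar W-\mathbb EW\|\ge a\big)\le(d_1+d_2)\exp\Big(-\frac{ta^2/2}{\nu+2Ka/3}\Big). \tag{4.1}
$$

### 4.1 Analysis of one level

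In this subsection $(u,v)\in\mathbb R^m\times\mathbb R^{m+1}$ is any finitely supported random pair with $\|u\|^2\le R$, and $\Sigma=\mathbb Evv^T$. Steps 1–3 are applied to independent copies of the pair. We first show that the median score detects every large vector, and yet is small on average.

**Lemma 4.1.** *With probability at least $1-(2m+3)e^{-q/32}$, Step 1 produces functions $\lambda$ and $\phi$ such that*

$$
x^T\Sigma^\dagger x\le16k\,\lambda(x)\quad\text{for all }x\in\operatorname{range}(\Sigma), \tag{4.2}
$$

$$
\mathbb E_v\,\phi(v)\le64(m+1)/k. \tag{4.3}
$$

PROOF. All samples lie in $\operatorname{range}(\Sigma)$, and the scores are invariant under linear maps that are injective on this space. The case $\Sigma=0$ is trivial. We may therefore assume that $\Sigma=I_d$ with $1\le d\le m+1$. Write $\lambda_j=\lambda_{\mathcal G_j}$, and let $G_j$ be the sum of $vv^T$ over $\mathcal G_j$.

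Set $W_j=G_j(G_j+8kI)^{-1}$. Then $0\preceq W_j\preceq I$ and $W_j\preceq G_j/(8k)$, so $\mathbb EW_j^2\preceq\mathbb EW_j\preceq I/8$. By (4.1) with $K=1$ and $\nu=a=1/8$, we have $\frac1q\sum_jW_j\prec I/4$, except with probability $2d\,e^{-3q/80}$.

On this event, let $x$ be any unit vector. More than half of the indices $j$ have $x^TW_jx<1/2$, and for these

$$
\lambda_j(x)\ge x^T(G_j+8kI)^{-1}x=\frac{1-x^TW_jx}{8k}\ge\frac1{16k}.
$$

The median obeys the same bound, and (4.2) follows by homogeneity.

For (4.3), append a fresh copy of $v$ to $\mathcal G_j$. Its leverage score among the $k+1$ vectors is $\lambda_j(v)/(1+\lambda_j(v))$, read as $1$ when $\lambda_j(v)=\infty$. The $k+1$ leverage scores are exchangeable and sum to at most $d$. Since $\min\{1,t\}\le2t/(1+t)$, the independent random variables $\mu_j=\mathbb E_v\min\{1,\lambda_j(v)\}$ have mean at most $2d/k$.

Call $j$ good if $\mu_j\le16d/k$. By Markov's inequality, each $j$ is good with probability at least $7/8$. By Hoeffding's inequality, at least $3q/4$ indices are good, except with probability $e^{-q/32}$. For any $v$, at least $q/2$ indices satisfy $\lambda_j(v)\ge\lambda(v)$, and at least $q/4$ of these are then good. Hence

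$$
\phi(v)\le\frac4q\sum_{j\text{ good}}\min\{1,\lambda_j(v)\}.
$$

Taking the expectation over $v$ gives (4.3). The two failure probabilities sum to at most $(2m+3)e^{-q/32}$. $\square$

**Lemma 4.2.** *With probability at least $1-10m\,e^{-q/32}$, Steps 1–3 produce $Y$ and $\hat M$ such that*

$$
\big\|(\hat M-Y^T\mathbb Euv^T)x\big\|^2\le\frac{2500R}{k}\,x^T\Sigma x\quad\text{for all }x\in\mathbb R^{m+1}. \tag{4.4}
$$

PROOF. Condition on a first batch for which (4.2) and (4.3) hold. Put $\alpha=R/k$ and $\Lambda=\mathbb E\,\phi(v)uu^T$. By (4.3), $\operatorname{tr}\Lambda\le64(m+1)\alpha$.

*The test directions.* Let $D=\Lambda+\alpha I$ and $W=\phi(v)D^{-1/2}uu^TD^{-1/2}$. Then $\|W\|\le k$ and $\mathbb EW^2\preceq k\,\mathbb EW\preceq kI$. By (4.1) with $t=kq$ and $a=1/2$, except with probability $2m\,e^{-3q/32}$,

$$
\tfrac12D\preceq\hat\Lambda+\alpha I\preceq\tfrac32D. \tag{4.5}
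$$

The $\lceil m/2\rceil$th smallest eigenvalue of $\Lambda$ is at most $\operatorname{tr}\Lambda/(\lfloor m/2\rfloor+1)\le128\alpha$. By the upper bound in (4.5), the corresponding eigenvalue of $\hat\Lambda+\alpha I$ is at most $\frac32\cdot129\alpha$. The lower bound in (4.5) and the choice of $Y$ now give

$$
Y^T\Lambda Y\preceq2Y^T(\hat\Lambda+\alpha I)Y\preceq400\alpha I. \tag{4.6}
$$

Condition also on a second batch for which this holds.

*The variance.* Put $\tilde v=(\Sigma^{1/2})^\dagger v$. Then $v=\Sigma^{1/2}\tilde v$ and $\mathbb E\tilde v\tilde v^T\preceq I$, and (4.2) gives $\|\tilde v\|^2\le16k\lambda(v)$. Now let $W=\mathbf 1_{\{\lambda(v)\le1\}}Y^Tu\tilde v^T$. Since $\phi(v)=\lambda(v)$ whenever $\lambda(v)\le1$, we have

$$
\|W\|\le4k\sqrt\alpha,\qquad \mathbb EW^TW\preceq k\alpha I,\qquad \mathbb EWW^T\preceq16k\,Y^T\Lambda Y\preceq6400k\alpha I.
$$

Apply (4.1) with $t=kq$ and $a=30\sqrt\alpha$. The exponent is $-450q/6480\le-q/32$. Thus $\|\bar W-\mathbb EW\|\le30\sqrt\alpha$, except with probability $(2m+1)e^{-q/32}$.

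*The bias.* We have $\mathbf 1_{\{\lambda(v)>1\}}\le\phi(v)$. For unit vectors $y$ and $z$, the Cauchy–Schwarz inequality and (4.6) therefore give

$$
\big|\mathbb E\,\mathbf 1_{\{\lambda(v)>1\}}(y^TY^Tu)(\tilde v^Tz)\big|\le(y^TY^T\Lambda Yy)^{1/2}\le20\sqrt\alpha .
$$

It follows that $\|\bar W-Y^T\mathbb Eu\tilde v^T\|\le50\sqrt\alpha$. Applying this matrix to $\Sigma^{1/2}x$ gives (4.4). The three failure probabilities sum to at most $(6m+4)e^{-q/32}\le10m\,e^{-q/32}$. $\square$

**Remarks on Lemma 4.2.** The error in (4.4) is measured in the norm defined by $\Sigma$, which the algorithm never learns. Of the two variances of $u\tilde v^T$, one is bounded automatically because $u$ is bounded. The other can be larger by a factor of order $m$, but only in a few directions, and Step 2 sets those aside.

### 4.2 Near-optimality: general bounds

Fix $0<\epsilon<\pi/2$ and $0<\delta<1$, and take

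$$
k=\big\lceil2500\,rL/\sin^2\epsilon\big\rceil,\qquad q=\text{the least odd integer}\ge32\log(20r/\delta). \tag{4.7}
$$

The number of rows is then $s=O\big(\epsilon^{-2}r\log^2r\,\log(r/\delta)\big)$.

**Theorem 4.3.** *Let $F\in\mathbb R^{n\times(r+1)}$ be arbitrary. With probability at least $1-\delta$, the unit vector $w$ found by Algorithm 3.1 with the parameters (4.7) satisfies*

$$
\|U^TFw\|\le\sin\epsilon\,\|Fw\|. \tag{4.8}
$$

PROOF. A subscript $\ell$ denotes a quantity at level $\ell$, before the update in Step 4. Condition on the earlier levels, which fixes $Z_\ell$ and $T_\ell$. Rows with $\pi_i=0$ have $U_{i,:}=0$, so the pair (3.1) satisfies

$$
\|u\|^2\le r,\qquad \mathbb Euv^T=Z_\ell^TU^TFT_\ell,\qquad \mathbb E(v^Tx)^2\le\|FT_\ell x\|^2 .
$$

The batches at level $\ell$ are fresh, so Lemma 4.2 applies with $R=r$. Since $\sum_\ell m_\ell\le2r$, its conclusion holds at every level, except with probability $20r\,e^{-q/32}\le\delta$.

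The ranges of the matrices $T_\ell$ are nested. By Step 4, for each $\ell$ we can write $w=T_\ell x_\ell$ with $\hat M_\ell x_\ell=0$. The bound (4.4) holds for all $x$, so it applies to $x_\ell$, even though $x_\ell$ depends on the sample. This gives

$$
\|(Z_\ell Y_\ell)^TU^TFw\|^2\le\frac{2500\,r}{k}\|Fw\|^2. \tag{4.9}
$$

The matrix $[Z_1Y_1,\dots,Z_LY_L]$ is $r\times r$ and orthogonal. Summing (4.9) over $\ell$ proves (4.8). $\square$

The angle is used only now.

**Theorem 4.4.** *Suppose that $\theta+\epsilon<\pi/2$, and let $b\in\mathbb R^n$ be arbitrary. With probability at least $1-\delta$, Algorithm 3.1 with the parameters (4.7) returns $\hat c$ such that*

$$
\|B\hat c-b\|\le\sec(\theta+\epsilon)\,\min_c\|Bc-b\|.
$$

PROOF. Assume (4.8). If $w_{r+1}=0$, then $Fw$ is a nonzero vector in $\operatorname{range}(B)$, so $\|U^TFw\|\ge\cos\theta\,\|Fw\|>\sin\epsilon\,\|Fw\|$. This contradicts (4.8). Hence $\hat c$ is defined, and $f=b-B\hat c=Fw/w_{r+1}$ satisfies $\|U^Tf\|\le\sin\epsilon\,\|f\|$.

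Let $g$ be the orthogonal projection of $f$ onto $\operatorname{range}(B)$, so that $\|f-g\|=\mathrm{opt}$. If $g=0$ we are done. Otherwise put $y=UU^Tg\neq0$. Then $\angle(g,y)\le\theta$ and $\angle(f,y)\ge\pi/2-\epsilon$. By the triangle inequality for angles, $\pi/2\ge\angle(f,g)\ge\pi/2-\epsilon-\theta$. Therefore

$$
\mathrm{opt}=\|f\|\sin\angle(f,g)\ge\|f\|\cos(\theta+\epsilon).\qquad\square
$$

### 4.3 Near-optimality: varying $p$

**Corollary 4.5.** *Let $X$ have orthonormal columns, let $0<\gamma\le1$, and let $\mathcal P$ be a finite set of parameters chosen independently of the sample. Suppose that for each $p\in\mathcal P$ the matrix $A(p)X$ has full column rank, and that its angle to $U$ satisfies $\cos\theta(p)\ge\gamma$. Then a single sample of*

$$
s=O\big(\gamma^{-2}r\log^2r\,\log(r|\mathcal P|/\delta)\big)
$$

*rows gives residuals at most $(2/\gamma)\,\mathrm{opt}$ for all $p\in\mathcal P$, with probability at least $1-\delta$. The hypothesis holds in each of the following cases.*

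*(i) The columns of $U$ span the range of $A(p_0)X$, and $\|(A(p)-A(p_0))X\|\le\tau\,\sigma_{\min}(A(p_0)X)$ with $\tau<1$. Here $\gamma=\sqrt{1-\tau^2}$.*

*(ii) We take $U=X$, and each $A(p)$ is symmetric positive definite with condition number at most $\kappa$. Here $\gamma=\kappa^{-1/2}$.*

PROOF. Take $\epsilon=\gamma/2$. Then $\pi/2-\theta\ge\cos\theta>\epsilon$ and $\cos(\theta+\epsilon)\ge\cos\theta-\epsilon\ge\gamma/2$. The first claim follows from Theorem 4.4 with failure probability $\delta/|\mathcal P|$ and a union bound.

In case (i), $A(p)X$ has full rank, and every unit vector in $\operatorname{range}(U)$ is within distance $\tau$ of its range. The two spaces have equal dimension, so $\sin\theta\le\tau$.

In case (ii), multiply the inequalities $\|Ax\|^2\le\lambda_{\max}(A)\,x^TAx$ and $\|x\|^2\le x^TAx/\lambda_{\min}(A)$. This gives $x^TAx\ge\kappa^{-1/2}\|x\|\|Ax\|$. For $x\in\operatorname{range}(X)$ we also have $x^TAx\le\|x\|\|X^TAx\|$, so $\|X^TAx\|\ge\kappa^{-1/2}\|Ax\|$. $\square$

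Case (i) is the setting of [10, Thm. 5.2], and now neither the radius nor the factor depends on $n$. In case (ii) the rows are chosen from the snapshot alone, as in DEIM, and the matrices $A(p)$ need not be related to each other.

### 4.4 A variant with rows chosen online

Two logarithms disappear if the rows may be requested in $L$ rounds.

**Corollary 4.6.** *At level $\ell$, draw the indices from $\pi_i=\|U_{i,:}Z_\ell\|^2/m_\ell$, use these probabilities in (3.1), and take the group size $k_\ell=\lceil10^4\sqrt{rm_\ell}/\sin^2\epsilon\rceil$. Then Theorems 4.3 and 4.4 hold with $O(\epsilon^{-2}r\log(r/\delta))$ rows in total.*

PROOF. The proof of Theorem 4.3 applies with $R=m_\ell$. Since $m_\ell\le2^{1-\ell}r$, we have $\sum_\ell\sqrt{m_\ell/r}<4$. Hence $\sum_\ell2500\,m_\ell/k_\ell\le\sin^2\epsilon$, which gives (4.8). The number of rows is $3q\sum_\ell k_\ell=O(\epsilon^{-2}rq)$. $\square$

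## 5 Examples and lower bounds

In all the examples, the $n=rN$ rows are divided into $r$ blocks of size $N$. The $j$th column of $U$ is the indicator vector of block $j$ divided by $\sqrt N$, so $\pi$ is uniform.

### 5.1 SubApSnap needs quadratically many rows

Let $S$ draw $s$ independent rows from $\pi$ and scale row $i$ by $(s\pi_i)^{-1/2}$. The SubApSnap solution is a minimiser $c_S$ of $\|S(Bc-b)\|$.

**Theorem 5.1.** *(i) For any $U$, $B$ and $b$ with $\theta<\pi/2$, if $s\ge120r^2\sec^2\theta$, then $\|Bc_S-b\|\le14\sec\theta\cdot\mathrm{opt}$ with probability at least $0.9$.*

*(ii) Let $1/\tau\ge4$ be an integer, and let $40r/\tau^2\le s\le\tau^4r^2/20$. There is a family $A(p)=I+pA_1$ with $A_1$ symmetric and $\|A_1\|\le2\tau$, a polynomial $b(p)$, and a snapshot matrix $X$ with the following property. If the rows are sampled from the leverage scores of $A(0)X$, then at $p=1$, with probability at least $0.8$,*

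$$
\|Bc_S-b\|\ge\frac{\tau r}{20\sqrt s}\cdot\mathrm{opt}>0.
$$

PROOF. (i) Let $V$ be an orthonormal basis for the range of $B$, and let $\rho$ be the optimal residual vector. Computing the variance of an average of $s$ independent terms gives

$$
\mathbb E\|(SU)^TSV-U^TV\|_F^2\le r^2/s,\qquad \mathbb E\|(SU)^TSU-I\|_F^2\le r^2/s .
$$

Also $\mathbb E\|S\rho\|^2\le\|\rho\|^2$. By Markov's inequality, with probability at least $0.9$, both Frobenius norms are at most $\frac12\cos\theta$ and $\|S\rho\|^2\le30\|\rho\|^2$. In that case

$$
\sigma_{\min}(SV)\ge\sigma_{\min}\big((SU)^TSV\big)/\|SU\|\ge\cos\theta/\sqrt6 .
$$

Hence $\|Bc_S-b\|^2=\|\rho\|^2+\|(SV)^\dagger S\rho\|^2\le(1+180\sec^2\theta)\|\rho\|^2$.

(ii) Put $\bar s=s/r$ and $h=\tau\sqrt{r-1}$, and define $\zeta>0$ by $\zeta^2=40\bar s/(\tau^2h^2)$. The upper bound on $s$ gives $\zeta\le2$. Let $N$ be a multiple of $2(r-1)/\tau^2$. We define $B$ and $b$ by the following table, in which $j=2,\dots,r$.

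| Block | Number of rows | Row of $\sqrt NB$ | Entry of $\sqrt Nb$ |
|---|---|---|---|
| $1$ | $\tau^2N$ | $\zeta e_1^T$ | $1$ |
| $1$ | $\frac{(1-\tau^2)N}{2(r-1)}$ for each $j$ and each sign | $e_1^T\pm he_j^T$ | $0$ |
| $j$ | $N$ | $e_j^T$ | $0$ |

We first realise this as a snapshot problem. The columns of $\Delta=B-U$ have disjoint supports and norms at most $\tau$, so $\|\Delta\|\le\tau$. The matrix $U^T\Delta$ is diagonal. Therefore

$$
A_1=\Delta U^T+U\Delta^T(I-UU^T)
$$

is symmetric, has norm at most $2\tau$, and satisfies $A(1)U=B$.

Choose distinct snapshot points $p_1,\dots,p_r\in[0,1)$ with $p_1=0$. Let $x(p)$ be a vector polynomial with $x(p_j)=Ue_j$ for all $j$ and $x(1)=A(1)^{-1}b$, and set $b(p)=A(p)x(p)$. Then $X=A(0)X=U$, so the sample is uniform.

Let $n_0$, $n_j^\pm$ and $n_j$ count the sampled rows of the three kinds in the table. Up to a constant factor, the sampled objective is

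$$
n_0(\zeta c_1-1)^2+\sum_{j\ge2}\big[n_jc_j^2+n_j^+(c_1+hc_j)^2+n_j^-(c_1-hc_j)^2\big].
$$

Minimising over $c_2,\dots,c_r$ leaves $n_0(\zeta c_1-1)^2+Qc_1^2$, where $Q=\sum_{j\ge2}Q_j$ and

$$
Q_j=\min_t\big[n_jt^2+n_j^+(1+ht)^2+n_j^-(1-ht)^2\big].
$$

Take $t=-1/h$ if $n_j^+>0$, take $t=1/h$ if $n_j^+=0<n_j^-$, and take $t=0$ otherwise. This shows that

$$
Q_j\le n_j(n_j^++n_j^-)/h^2+4n_j^+n_j^- .
$$

Distinct multinomial counts are negatively correlated, and $\mathbb En_j=\bar s$ and $\mathbb En_j^\pm\le\bar s/(2(r-1))$. It follows that

$$
\mathbb EQ\le\bar s^2/h^2+\bar s^2/(r-1)\le2\bar s^2/h^2 .
$$

Thus $Q\le20\bar s^2/h^2$ with probability at least $0.9$. The binomial count $n_0$ has mean $\tau^2\bar s\ge40$, so Chebyshev's inequality gives $n_0\ge\tau^2\bar s/2$ with probability at least $0.9$. When both events occur we have $Q\le n_0\zeta^2$, and every minimiser has

$$
c_1=\frac{n_0\zeta}{n_0\zeta^2+Q}\ge\frac1{2\zeta}.
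$$

In the full residual, the rows of the second kind come in pairs of opposite sign. They contribute at least $(1-\tau^2)c_1^2$ to its square. Also $b\notin\operatorname{range}(B)$, so $0<\mathrm{opt}\le\|b\|=\tau$. We conclude that

$$
\frac{\|Bc_S-b\|^2}{\mathrm{opt}^2}\ge\frac{1-\tau^2}{4\zeta^2\tau^2}=\frac{(1-\tau^2)\tau^2r(r-1)}{160s}\ge\frac{\tau^2r^2}{400s}.\qquad\square
$$

**Remarks on Theorem 5.1.** Fix small $\tau$ and $\epsilon$, fix $\delta$, and let $r\to\infty$ with $s$ given by (4.7). From the same sampled rows, TrimApSnap then attains the factor $\sec(\arcsin\tau+\epsilon)\approx1$, while SubApSnap loses a factor of order at least $\sqrt{r/\log^3r}$.

The failure is caused by overfitting. Most sampled rows of the second kind can be satisfied by a tiny change in one $c_j$, so they place almost no constraint on $c_1$. Indeed, the bound on $Q$ shows that $\sigma_{\min}(SV)^2=O(s/(\tau^2r^2))$ with probability at least $0.9$. TrimApSnap therefore succeeds although the sample is far from being a subspace embedding.

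### 5.2 Limits for every method

We now allow any randomised method that knows $U$ and reads at most $s$ rows of $[B\ \ b]$.

**Theorem 5.2.** *Let $0<\theta_0<\pi/2$.*

*(i) For every method, even one that chooses rows adaptively, and every $N\ge2$, there is a problem with $\theta\le\theta_0$ on which $\|B\hat c-b\|\ge\sec\theta_0\cdot\mathrm{opt}>0$ with probability at least $\frac12(1-s/N)$.*

*(ii) Suppose that $\theta_0\ge\pi/3$, that $s\le\frac1{16}\sec^2\theta_0\cdot r\log r$, and that $N$ is sufficiently large. For every method that chooses its rows in advance, there is a problem with $\theta\le\theta_0$ and $\mathrm{opt}=0$ on which $B\hat c\ne b$ with probability at least $1-e^{-\sqrt r/2}$.*

PROOF. By averaging, it suffices to give a random problem on which every deterministic method fails with the stated probability. We write $\mathbf 1_J\in\mathbb R^n$ for the indicator vector of a set $J$.

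(i) Let $t=\tan\theta_0$ and let $i$ be uniform in block 1. Set $B=U+t\mathbf 1_{\{i\}}e_1^T$ and $b=\pm\mathbf 1_{\{i\}}$, with a uniformly random sign. Only the first column of $U$ has changed, and

$$
\tan\theta=\frac{t\sqrt{1-1/N}}{1+t/\sqrt N}\le t,\qquad \mathrm{opt}^2=\frac{1-1/N}{1+2t/\sqrt N+t^2}\le\cos^2\theta_0 .
$$

Until it reads row $i$, the method sees only rows of $[U\ \ 0]$. It therefore misses row $i$ with probability at least $1-s/N$. Its output is then independent of the sign, and for at least one of the two signs $|(B\hat c-b)_i|\ge1$.

(ii) Put $\gamma=\cos\theta_0\le1/2$ and $a=\lceil\gamma^2N\rceil$. Take $N>s$ so large that $a/(N-s)\le2\gamma^2$. In each block $j$, choose independently a uniformly random subset $J_j$ of size $a$. Let $B$ have columns $\mathbf 1_{J_j}/\sqrt N$, and let $b=Bc$ with $c$ standard Gaussian. Then $\cos\theta=\sqrt{a/N}\ge\gamma$ and $\mathrm{opt}=0$.

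At least $r/2$ blocks contain at most $2s/r$ of the chosen rows. In each such block, $J_j$ avoids the chosen rows with probability at least

$$
(1-2\gamma^2)^{2s/r}\ge e^{-8\gamma^2s/r}\ge r^{-1/2}.
$$

Hence some $J_j$ is missed entirely, with probability at least $1-e^{-\sqrt r/2}$. The data then do not depend on $c_j$, so $\hat c_j\ne c_j$ almost surely. $\square$

Part (ii) also applies to positive definite systems. Its matrix $B$ equals $AU$, where

$$
A=I-UU^T+\operatorname{diag}(\mathbf 1_{J_1\cup\dots\cup J_r}).
$$

The eigenvalues of $A$ are $1$, $2$ and $1\pm\sqrt{1-a/N}$, so its condition number is at most $4/\gamma^2$. Since $A$ does not depend on $c$, reading whole rows of $A$ does not help. For $\kappa\ge16$, therefore, $\Omega(\kappa r\log r)$ rows are necessary in Corollary 4.5(ii), and the dependence on $\kappa$ there is optimal.

## 6 Discussion

Nearly linearly many rows sampled at one parameter determine a near-optimal solution at another, as long as the two ranges stay away from a right angle. Whether this information is recovered depends on the solver. Our results are worst-case statements with unoptimised constants, and we have not tested TrimApSnap numerically. They do not conflict with the good behaviour of least squares in the experiments of [10].

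**The logarithms.** For rows chosen in advance and $\theta\ge\pi/3$, the number needed to reach the factor $2\sec\theta$ with probability $0.9$ lies between constant multiples of $\sec^2\theta\cdot r\log r$ and $\sec^2\theta\cdot r\log^3r$. We have not closed this gap. One extra logarithm comes from using fresh rows at each level, and the other from summing the errors (4.9).

**Parameters that depend on the sample.** The independence assumption in Corollary 4.5 cannot be dropped under an angle bound alone. For the matrix $U$ of Section 5, setting the sampled rows to zero is a perturbation of norm at most $\sqrt{s/N}$, and it leaves nothing to read. A guarantee for a continuum of parameters at once must therefore use some further structure of the family.
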